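# On Gaussian Cascade Source Coding with a "Vending Machine" at Every Node: The Exact Trade-off at High Rates

Claude

*Autonomous unpublished manuscript*

*Abstract*—A cascade of $K$ nodes estimates a memoryless Gaussian source that is either common to all nodes or evolves along the cascade as a stationary scalar Gauss–Markov process. Each node buys a private Gaussian measurement from a side information "vending machine", choosing the precision of every symbol as a function of the message it has received. The precisions lie in a compact interval of positive numbers and have a convex increasing cost. When every node has positive weight and all rates exceed a finite threshold, the least weighted mean squared error is determined exactly. It is given by a Riccati recursion with one additional term, and is achieved by constant actions and Wyner–Ziv requantization. For an evolving source and weights bounded away from zero, the threshold does not depend on $K$. This yields the least long-run error of a filter for this source with a limited memory, provided the memory rate exceeds the threshold.

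## I. INTRODUCTION

In the "vending machine" model of Permuter and Weissman [1], a decoder pays for its side information, and the encoder's message can tell it where to spend. Ahmadi, Simeone, Choudhuri and Mitra [2], [3] carried this model to three-node cascades, extending [4] and [5]. They found that descriptions and control signals must in general be designed jointly.

In neither model of [2] can the relay improve the final estimate with something that the first node does not know. In one, the relay's observation is also given to the first node. In the other, the first node must be able to reproduce both estimates. In a sensor network, however, a node buys a measurement largely in order to pass on what it learns.

This situation is difficult even without actions. Draper and Wornell [6] proposed a scheme for a serial Gaussian network in which each node fuses its measurement with the incoming description and requantizes the result. We know of no matching converse for three or more nodes. Cuff, Su and El Gamal [7] studied the sum of two Gaussian sources and showed that forwarding can beat requantization. The reason is that the relay's estimate is built from a codeword, so it may be easier to compress than a Gaussian vector. For sums of independent Gaussian sources on trees, Yang, Grover and Kar [8] bounded the entropy of such estimates and found the sum-rate within $O(\sqrt D)$ at distortion $D$.

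If the node index is read as time, the cascade becomes a filter and the messages become its memory. This differs from sequential rate-distortion problems [9], [10], in which the terminals remember their past. With unlimited memory, an open-loop measurement schedule is optimal for linear Gaussian models [11]. With limited memory that argument fails, because data-dependent actions change the rate needed to describe the estimate.

### A. Contributions

We consider a scalar Gaussian cascade of any length, with a vending machine at every node and no common reconstruction constraint. Actions may depend arbitrarily on the incoming message. Precisions are bounded above and away from zero, and their cost is convex and increasing.

- For positive weights on all nodes and rates above a finite threshold, Proposition 3 gives the distortion-rate-cost function in closed form. In this regime the scheme of [6] is exactly optimal and control signals are useless.
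- For an evolving source the threshold is uniform in the length of the cascade. Corollary 5 deduces the optimal limited-memory filter error above that threshold.
- Proposition 6 shows that the conclusion can fail if only the last node has positive weight, and that no threshold works for all action sets.

The converse starts from the orthogonal decomposition of errors used in [8]. The new step is to track the largest white Gaussian component that can be coupled into each estimation error. The entropy deficit of a relay's estimate is bounded by a multiple of the remaining error plus the variance of the actions. Both quantities cost distortion directly, and at high rates they cost more than they save. The couplings come from Talagrand's inequality [12], a strengthening of which was used for a relay channel converse by Bai, Wu and Özgür [13].

## II. GAUSSIAN CASCADE WITH A VENDING MACHINE AT EVERY NODE

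Sec. II-A defines the model, and Sec. II-B gives the main result.

### A. System Model

Fix $K\ge2$, $a\in(0,1]$, $q=1-a^2$, and an action set $\mathcal A=[A_{\min},A_{\max}]$ with $0<A_{\min}\le A_{\max}<\infty$. All sequences have length $n$. We omit the superscript $n$, and arithmetic on sequences is componentwise. A sequence is *standard* if its law is $\mathcal N(0,I_n)$.

The source and the measurement at Node $k$ obey

$$X_{k+1}=aX_k+\sqrt q\,W_k,\qquad Y_k=X_k+Z_k/\sqrt{A_k}, \tag{1}$$

where $X_1$ and all $W_k,Z_k$ are independent and standard. The action $A_k\in\mathcal A^n$ is thus a sequence of precisions. For $a=1$ all nodes measure the same source.

The cost $\Lambda:\mathcal A\to[0,\infty)$ is continuous, convex and strictly increasing. Node $k$ has budget $\Gamma_k=\Lambda(s_k)$, where $s_k\in\mathcal A$.

**Definition 1.** An $(n,R,\Gamma)$ code has messages $M_k$ taking at most $2^{nR_k}$ values for $1\le k<K$, with $M_0$ constant. Node $k$ selects $A_k$ as a function of $M_{k-1}$. It then computes an estimate $\hat X_k$ and, if $k<K$, the message $M_k$, as measurable functions of $(M_{k-1},Y_k)$. The actions must satisfy

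$$\frac1n\sum_{i=1}^n\mathrm E[\Lambda(A_{ki})]\le\Gamma_k .$$

The distortion at Node $k$ is $D_k=\frac1n\sum_i\mathrm E[(X_{ki}-\hat X_{ki})^2]$.

**Definition 2.** For weights $\omega_1,\dots,\omega_K$, the *distortion-rate-cost function* $D_\omega(R,\Gamma)$ is the infimum of $\sum_k\omega_kD_k$ over all $n$ and all $(n,R,\Gamma)$ codes.

For a given code, the mean and variance of the actions of Node $k$ are

$$\bar A_k=\frac1n\sum_i\mathrm E[A_{ki}],\qquad \delta_k=\frac1n\sum_i\mathrm E[(A_{ki}-\bar A_k)^2].$$

### B. Distortion-Rate-Cost Function

The Riccati map of the Kalman filter is

$$f(D,A)=\Big(A+\frac1{a^2D+q}\Big)^{-1}.$$

Define $D_k^*=D_k^*(R,s)$ by $D_1^*=1/(1+s_1)$ and

$$D_{k+1}^*=(1-2^{-2R_k})\,f(D_k^*,s_{k+1})+\frac{2^{-2R_k}}{1+s_{k+1}}. \tag{2}$$

**Proposition 3.** *Fix $\omega_0\in(0,1]$. There exist $R_0<\infty$ and $c_0>0$, depending only on $(a,\mathcal A,\omega_0)$ if $a<1$ and only on $(K,\mathcal A,\omega_0)$ if $a=1$, with the following property. If $\omega_k\in[\omega_0,1]$ and $R_k\ge R_0$ for all $k$, then*

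$$D_\omega(R,\Gamma)=\sum_{k=1}^K\omega_kD_k^*(R,s). \tag{3}$$

*Moreover, under the same conditions, every code of every block length satisfies*

$$\sum_k\omega_kD_k\ \ge\ \sum_k\omega_kD_k^*(R,\bar A)+c_0\sum_k\delta_k. \tag{4}$$

*Remark 4.* By (4), a sequence of codes can approach the optimum only if its actions are asymptotically constant. For $a=1$ and constant actions, (2) is the performance of the serial scheme of [6].

Inequality (4) is proved in Appendix A. It implies the converse part of (3), since $\bar A_k\le s_k$ by Jensen's inequality and (2) is nonincreasing in each precision.

Achievability uses the scheme of [6] with $A_{ki}=s_k$. Since a relay's estimate is not i.i.d., we use spherical codebooks, as in [14]. Suppose that the empirical second moments of $(X_k,\hat X_k)$ converge in probability to those of a Gaussian pair $(X,\hat X)$ with $\mathrm E[X|\hat X]=\hat X$ and error $D$. This holds at Node 1. Let $(X',Y')$ be the next scalar source and measurement. Let $U$ be $\hat X$ plus independent Gaussian noise, chosen so that $I(\hat X;U|Y')=R_k-3\epsilon$.

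Draw $2^{n(I(\hat X;U)+\epsilon)}$ words uniformly on the sphere of radius $\sqrt{n\operatorname{Var}U}$, and assign them independently to $2^{nR_k}$ bins. Node $k$ sends the bin of the first word whose empirical correlation with $\hat X_k$ is correct, within a slowly vanishing tolerance. Such a word exists with probability tending to one. Its component orthogonal to $\hat X_k$ is isotropic, so all empirical second moments converge to those of $(U,\hat X,X',Y')$.

The probability that another word in the bin has the correct correlation with $Y_{k+1}$ is at most

$$2^{n(I(\hat X;U)+\epsilon-R_k-I(U;Y')+o(1))}\to0 .$$

Node $k+1$ therefore recovers the word and applies the linear estimator $\mathrm E[X'|U,Y']$. Its error is

$$f(D,s_{k+1})+2^{-2(R_k-3\epsilon)}\Big(\frac1{1+s_{k+1}}-f(D,s_{k+1})\Big),$$

and the induction continues. Each estimate is a fixed linear combination of a codeword and a measurement, so the normalized squared errors are uniformly integrable. Averaging over the codebooks and letting $\epsilon\to0$ gives (3).

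## III. LIMITED-MEMORY FILTERING AND THE ROLE OF THE ASSUMPTIONS

### A. Filtering with Limited Memory

Consider a device that tracks the $n$ independent processes in (1) over an infinite horizon. It keeps at most $nR$ bits between time steps, and chooses its measurement precisions from the stored bits at a cost of at most $\Lambda(s)$ per step.

**Corollary 5.** *Let $a<1$, $s\in\mathcal A$ and $R\ge R_0$, where $R_0$ is the threshold for $\omega_0=1$. The infimum of $\limsup_{K\to\infty}\frac1K\sum_{k\le K}D_k$, over all $n$ and all such devices, is the unique root in $(0,1)$ of*

$$D=(1-2^{-2R})\Big(s+\frac1{a^2D+1-a^2}\Big)^{-1}+\frac{2^{-2R}}{1+s}. \tag{5}$$

*Proof.* The right-hand side is a contraction in $D$, so $D_k^*$ converges to the root. Proposition 3 gives the lower bound for every $K$ with the same $R_0$. For the upper bound, restart a nearly optimal $K$-node code every $K$ steps, and take $K$ large. ∎

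### B. Role of the Assumptions

**Proposition 6.** *Let $a=1$.*

*(i) For $K=3$, any $R_1>0$ and all sufficiently large $R_2$, some code with constant actions has $D_3<D_3^*$.*

*(ii) For $K=2$ and $\Lambda(A)=A$, there is an $s>0$ with the following property. For every sufficiently large $R_1$ there is an $A_{\max}$ such that, with $\mathcal A=[s/2,A_{\max}]$ and budgets $(A_{\max},s)$, some code has $D_1=D_1^*$ and $D_2<D_2^*$.*

*Proof.* (i) Node 2 forwards $M_1$ and describes $Y_2$ at rate $R_2-R_1$. Node 1 bins its description for the side information that Node 3 then has. With $b=2^{-2R_1}$, the distortion at Node 3 tends, as $R_2\to\infty$, to

$$\frac{1-b}{1+s_1+s_2+s_3}+\frac b{1+s_2+s_3}.$$

By strict concavity of $f(\cdot,s_3)$, this is less than $f(D_2^*,s_3)\le D_3^*$.

(ii) This is a Gaussian form of the effect found in [1]. Node 1 uses precision $A_{\max}$. For each symbol it sends the bit $Q$ indicating whether $|Y_1|$ exceeds its median. Node 2 uses $A=3s/2$ if $Q=1$ and $A=s/2$ otherwise. Wyner–Ziv coding [15] of $U=Y_1+\sigma G$, with $G$ an independent unit Gaussian, gives distortion at most $\sigma^2+1/A_{\max}$ at any rate above $r=1+I(Y_1;U|Q,Y_2)$.

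First take $A_{\max}=\infty$, so that $Y_1=X$. As $\sigma\to0$, in bits,

$$h(U|Q,Y_2)\to h(X|Q,Y_2)=h(X)-1-I(X;Y_2|Q).$$

Hence $\sigma^22^{2r}\to2^{-2I(X;Y_2|Q)}$. As $s\to0$, this limit is $1-\mathrm E[A\operatorname{Var}(X|Q)]+o(s)$. It is below $1/(1+s)$ for small $s$, because $A/s$ and $\operatorname{Var}(X|Q)$ have mean one and a fixed positive covariance. For large $R_1$ we can therefore arrange $r<R_1$ and $\sigma^2<2^{-2R_1}/(1+s)\le D_2^*$. At fixed $\sigma$, the rate and distortion are continuous in $1/A_{\max}$, so the strict inequalities persist for a finite $A_{\max}$. ∎

## IV. CONCLUDING REMARKS

Above a finite rate threshold, and with positive weight on every node, the Gaussian cascade with vending machines has an exact solution in which measurement control, estimation and compression separate. We have not computed the least threshold. The trade-off below it and the trade-off when only the last node estimates are not determined here. Nor does the proof cover adaptive actions in the sense of [3], where a precision may depend on earlier symbols of the same node's measurement.

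## APPENDIX A: PROOF OF PROPOSITION 3

We prove (4) for a fixed code. For random sequences write

$$\langle P,Q\rangle=\tfrac1n\mathrm E[P\cdot Q],\qquad \|P\|^2=\langle P,P\rangle,\qquad \langle P\rangle=\langle P,\mathbf 1\rangle,$$

and $\operatorname{mmse}(P|F)=\|P-\mathrm E[P|F]\|^2$. Gram matrices refer to this inner product. Entropies, mutual informations and divergences of sequences are in nats and are divided by $n$.

The constants $c,C>0$ and those implicit in $O(\cdot)$ may change from line to line. They depend only on $(a,\mathcal A)$ if $a<1$, and only on $(K,\mathcal A)$ if $a=1$. In particular, $\sum_{j<K}a^j=O(1)$.

We use Talagrand's inequality [12] in conditional form: *for any sequence $P$ and random element $F$, there is a standard $G$, independent of $F$, such that $\|P-G\|^2$ is at most twice the average divergence of the law of $P$ given $F$ from the standard law.* Optimal couplings can be chosen measurably in $F$ [16, Cor. 5.22]. We always generate them from $(P,F)$ and fresh randomness.

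*1) The centralized filter.* Let $H_k=(Y_1,\dots,Y_k)$. Since $A_k$ is a function of $H_{k-1}$, the likelihood of the sources has the same form as for fixed actions. Given $H_k$, the source $X_k$ therefore has law $\mathcal N(T_k,\operatorname{diag}\pi_k)$, where $T_0=0$, $\pi_0=1$ and

$$\pi_k=f(\pi_{k-1},A_k),\quad \rho_k=a^2\pi_{k-1}+q+\frac1{A_k},\quad \gamma_k=1-\frac1{A_k\rho_k},\quad \beta_k=\gamma_k\sqrt{\rho_k},$$

$$Y_k=aT_{k-1}+\sqrt{\rho_k}\,N_k,\qquad T_k=aT_{k-1}+\beta_kN_k. \tag{6}$$

Here $N_k$ is standard and independent of $H_{k-1}$, while $\pi_k,\rho_k,\gamma_k,\beta_k$ are functions of $H_{k-1}$. These four quantities and $1-\gamma_k$ lie in $[c,C]$. A bar denotes the number obtained when each $A_j$ is replaced by $\bar A_j$.

Put $\Delta_k=\sum_{j\le k}a^{k-j}\delta_j$. For $k<K$, call a sequence $\phi$ *regular* if $\phi_i$ is a fixed function of $(\pi_{k-1,i},A_{ki},A_{k+1,i})$ whose derivatives up to second order are $O(1)$.

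**Lemma 7.** *(i) For regular $\phi$, both $\|\phi-\bar\phi\|^2$ and $\langle\phi\rangle-\bar\phi$ are $O(\Delta_{k+1})$.*

*(ii) The Gaussian sequence $T_k^\circ=\sum_{j\le k}a^{k-j}\bar\beta_jN_j$ satisfies $\|T_k-T_k^\circ\|^2=O(\Delta_k)$.*

*(iii) $\langle\pi_k\rangle\ge\bar\pi_k$ for every $k$, and $\sum_k(\langle\pi_k\rangle-\bar\pi_k)\ge c\sum_k\delta_k$.*

*Proof.* We have $0\le\partial f/\partial D\le a^2$ and $|\partial f/\partial A|\le1$. Hence $\|\pi_k-\bar\pi_k\|\le\sum_{j\le k}a^{2(k-j)}\sqrt{\delta_j}$, whose square is $O(\Delta_k)$ by Cauchy–Schwarz. Since $\langle A_k-\bar A_k\rangle=0$, Taylor's formula gives

$$|\langle\pi_k\rangle-\bar\pi_k|\le a^2|\langle\pi_{k-1}\rangle-\bar\pi_{k-1}|+O(\Delta_k).$$

Iterating, and using $a^{k-j}\Delta_j\le\Delta_k$, shows that the left side is $O(\Delta_k)$. Another Taylor expansion gives (i). For (ii), the squared distance equals $\sum_{j\le k}a^{2(k-j)}\|\beta_j-\bar\beta_j\|^2$, and $\|\beta_j-\bar\beta_j\|^2=O(\Delta_j)$.

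For (iii), regard one component of $\pi_k$ as a function of its precisions $u=(u_1,\dots,u_k)$. If $a<1$, it is the last diagonal entry of $\Sigma=(\Sigma_0^{-1}+\operatorname{diag}u)^{-1}$, where $\Sigma_0=(a^{|i-j|})\succeq\frac{1-a}{1+a}I$. Its second derivative in direction $v$ is $2x^{\mathsf T}\Sigma x$, where $x$ is the last column of $(\operatorname{diag}v)\Sigma$. This is at least $cv_k^2$.

If $a=1$, then $\pi_k=1/(1+\sum_{j\le k}u_j)$ and the second derivative is $2\pi_k^3(\sum_{j\le k}v_j)^2$. The sum of these over $k$ is at least $c\sum_kv_k^2$. In either case, expand at $\bar A$ and average. The linear terms vanish. ∎

*2) The Gaussian part of an error.* Define

$$z(P|F)=\Big(\max_G\,\langle P,G\rangle\Big)^2,$$

where the maximum is over all couplings with a standard $G$ independent of $F$. For a maximizer,

$$P-\mathrm E[P|F]=\sqrt z\,G+r,\qquad \langle r,G\rangle=0,\qquad \|r\|^2=\operatorname{mmse}(P|F)-z. \tag{7}$$

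Part (i) of the next lemma is a known form of Talagrand's inequality [13, Th. 2.3].

**Lemma 8.** *(i) $z(P|F)\ge e^{2h(P|F)}/(2\pi e)$.*

*(ii) If $F$ is a function of $F^+$ and $S=\mathrm E[P|F^+]$, then $z(P|F)\ge z(P|F^+)+z(S|F)$.*

*Proof.* (i) Let $t^2$ be the right-hand side, and assume $t>0$. Talagrand's inequality for $P/t$ gives $\|P/t-G\|^2\le\|P\|^2/t^2-1$, that is, $\langle P,G\rangle\ge t$.

(ii) Take maximizers $G_1$ for $(P,F^+)$ and $G_2$ for $(S,F)$, with values $z_1,z_2$. The sequence $G_2$ is generated from $F^+$ and fresh randomness. Hence $G_1$ is independent of $(F^+,G_2)$, and $\langle P,G_2\rangle=\langle S,G_2\rangle$. If $z_1+z_2>0$, the sequence $(\sqrt{z_1}G_1+\sqrt{z_2}G_2)/\sqrt{z_1+z_2}$ is standard and independent of $F$. Its inner product with $P$ is $\sqrt{z_1+z_2}$. ∎

*3) Summation over the hops.* Let $F_k=(M_{k-1},Y_k)$ and

$$d_k=\operatorname{mmse}(T_k|F_k),\qquad z_k=z(T_k|F_k),\qquad \xi_k=d_k-z_k\ge0.$$

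Since $F_k$ is a function of $H_k$,

$$D_k\ge\langle\pi_k\rangle+d_k. \tag{8}$$

Put $b_k=2^{-2R_k}$ and

$$\psi_k(z)=f(\bar\pi_k+z,\bar A_{k+1})-\bar\pi_{k+1},\qquad \sigma_k^2=f(1,\bar A_{k+1})-\bar\pi_{k+1},$$

$$\Phi_k(z)=(1-b_k)\psi_k(z)+b_k\sigma_k^2 .$$

The numbers $d_k^*=D_k^*(R,\bar A)-\bar\pi_k$ satisfy $d_1^*=0$ and $d_{k+1}^*=\Phi_k(d_k^*)$. Both $\psi_k$ and $\Phi_k$ have derivative in $[0,a^2]$. The following estimate is proved in Appendix B.

**Lemma 9.** *There is a constant $\eta>0$ such that, whenever $z_k\le\eta$,*

$$z_{k+1}\ge\Phi_k(z_k)-C(\sqrt{z_k}+b_k)(\xi_k+\Delta_{k+1}). \tag{9}$$

Let $b=2^{-2R_0}$. Then $0\le d_k^*\le Cb$ for all $k$. Take $b$ small enough that $\sqrt b\le\eta$ and $Cb\le\sqrt b/2$. Define

$$u_k=(d_k^*-z_k)^+,\qquad v_k=\xi_k+(z_k-d_k^*)^+,$$

so that $d_k-d_k^*=v_k-u_k$ and $u_1=0$. We claim that

$$u_{k+1}\le a^2u_k+Cb^{1/4}(v_k+\Delta_{k+1}). \tag{10}$$

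If $z_k\le\sqrt b$, this follows from (9). Otherwise $v_k\ge\sqrt b/2$ and $u_{k+1}\le d_{k+1}^*\le Cb$, which again gives (10).

Since $\sum_k\Delta_k=O(\sum_k\delta_k)$, iterating and summing (10) gives $\sum_ku_k\le Cb^{1/4}\sum_k(v_k+\delta_k)$. By (8) and Lemma 7(iii),

$$\begin{aligned}\sum_k\omega_k\big(D_k-D_k^*(R,\bar A)\big)&\ge\sum_k\omega_k\big(\langle\pi_k\rangle-\bar\pi_k+v_k-u_k\big)\\&\ge(c\,\omega_0-Cb^{1/4})\sum_k(v_k+\delta_k).\end{aligned}$$

Choosing $R_0$ so that $Cb^{1/4}\le c\,\omega_0/2$ proves (4). ∎

## APPENDIX B: PROOF OF LEMMA 9

Fix $k<K$. We drop the index $k$, and a prime denotes the index $k+1$. The exceptions are

$$M=M_{k-1},\quad M'=M_k,\quad H=H_{k-1},\quad B=aT_{k-1}.$$

Thus $F=(M,Y)$ and $F'=(M',Y')$. Put

$$\varepsilon=\xi_k+\Delta_{k+1},\qquad \hat T=\mathrm E[T|F],\qquad S=\mathrm E[T'|F,Y']=\mathrm E[X'|F,Y'].$$

By Lemma 8,

$$z'\ge z(T'|F,Y')+\frac{e^{2h(S|M',Y')}}{2\pi e}. \tag{11}$$

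We bound both terms using the following comparison.

**Lemma 10.** *Let $P$ consist of one or two sequences. Suppose that, given a random element $\mathcal G$, its components $P_i$ are independent with laws $\mathcal N(m_i,C_i)$. Let $P^\circ$ have, given $\mathcal G$, independent components $\mathcal N(L_i,\bar C)$, where $\bar C$ is constant. Assume that the eigenvalues of $C_i$ and $\bar C$ lie in $[c,1/c]$, and that $\|m-L\|^2+\|C-\bar C\|^2=O(\varepsilon)$, with squared norms summed over entries.*

*(i) The divergence of the law of $(P,\mathcal G)$ from that of $(P^\circ,\mathcal G)$ is $O(\varepsilon)$.*

*(ii) Suppose also that $L$ has i.i.d. centered Gaussian components and is independent of a function $F_0$ of $\mathcal G$, and that the Gram matrices of $P$ and $P^\circ$ differ by $O(\varepsilon)$. Then $h(P|F_0)\ge h(P^\circ)-O(\varepsilon)$.*

*Proof.* Part (i) follows from the formula for the divergence between Gaussian laws. For (ii), let $p^\circ$ be the Gaussian density of $P^\circ$. By (i) and data processing, $h(P|F_0)\ge-\frac1n\mathrm E[\ln p^\circ(P)]-O(\varepsilon)$. The expectation is affine in the Gram matrix of $P$, with bounded coefficients. ∎

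*1) The reference system.* Consider the scalar model (1) with constant actions $\bar A_j$. Replace $M$ by a variable $U$, equal to $B$ plus independent Gaussian noise, such that $\operatorname{Var}(T|U,Y)=z$.

Such a $U$ exists if $\eta$ is small. Indeed, $\sigma_j^2\ge c$ for all $j$, because $\bar\pi_j\le1/(1+A_{\min})$. For $k\ge2$, the conditional variance takes every value in $[0,\sigma_{k-1}^2)$ as the noise varies. For $k=1$ we have $z=0$ and take $U=B=0$.

We call this jointly Gaussian model the *reference system*. We use the same letters for its variables and write $\bar h$ for its entropies. With $\psi=\psi_k(z)\le z$, it satisfies

$$\operatorname{Var}(T'|U,Y,Y')=\psi,\qquad \operatorname{Var}(S|Y')=\sigma^2-\psi\ge c. \tag{12}$$

*2) The first term of (11).* Write $T-\hat T=\sqrt z\,G+r$ as in (7). The innovation $N'$ is independent of $(H_k,G)$.

Call a sequence $P$ *small* if $\|P\|^2$, $\langle P,G\rangle$ and $\langle P,N'\rangle$ are all $O(\varepsilon)$. Then $r$ is small. By Lemma 7(i), so is $(\phi-\bar\phi)N'$ for every regular $\phi$. By (6),

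$$\tilde Y:=Y'-a\hat T=L_Y+\text{small},\qquad L_Y=a\sqrt z\,G+\sqrt{\bar\rho'}N',$$

$$T'-a\hat T=L_T+\text{small},\qquad L_T=a\sqrt z\,G+\bar\beta'N'.$$

The standard sequence

$$G''=\frac{\sqrt{\bar\rho'}\,G-a\sqrt z\,N'}{\sqrt{\bar\rho'+a^2z}}$$

is orthogonal to $L_Y$. By (12), $L_T=\kappa L_Y+\sqrt\psi\,G''$ for a bounded number $\kappa$. Hence

$$\tilde e:=T'-a\hat T-\kappa\tilde Y=\sqrt\psi\,G''+\text{small}. \tag{13}$$

Write $G''=c_1G-c_2L_Y$, where $c_1\ge1$ and both coefficients are bounded. Put $G^\circ=c_1G-c_2\tilde Y$, so that $\|G^\circ-G''\|^2=O(\varepsilon)$.

Apply Lemma 10(i) to $\tilde Y$, with $\mathcal G=(H_k,G)$ and $L=a\sqrt z\,G$. It shows that the law of $(F,\tilde Y,G^\circ)$ has divergence $O(\varepsilon)$ from that of $(F,L_Y,G'')$. In the latter triple, $G''$ is standard and independent of the other two entries. The chain rule and Talagrand's inequality therefore give a standard $G^*$, independent of $(F,Y')$, with $\|G^*-G^\circ\|^2=O(\varepsilon)$.

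It follows that $\|G^*-G''\|^2=O(\varepsilon)$, and so $\langle G'',G^*\rangle=1-O(\varepsilon)$. By Cauchy–Schwarz, every small sequence has inner product $O(\varepsilon)$ with $G^*$. From (13),

$$\langle T',G^*\rangle=\langle\tilde e,G^*\rangle=\sqrt\psi+O(\varepsilon),$$

and consequently

$$z(T'|F,Y')\ge\psi-O(\sqrt z\,\varepsilon). \tag{14}$$

We also need the true error $e'=T'-S$. The difference $\tilde e-e'$ is a function of $(F,Y')$, and is thus orthogonal to $e'$ and to $G^*$. By (13) and (14),

$$\|\tilde e-e'\|^2=\|\tilde e\|^2-\|e'\|^2=O(\varepsilon).$$

Its inner product with $\tilde Y$ is $\langle\tilde e,\tilde Y\rangle=O(\varepsilon)$. Its inner products with $G''$ and $L_Y$ are therefore $O(\varepsilon)$. These two sequences form an orthogonal basis of the span of $G$ and $N'$, with norms in $[c,C]$. Thus $\tilde e-e'$ is small, and

$$e'=\sqrt\psi\,G''+\text{small}. \tag{15}$$

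*3) Two auxiliary sequences.* Define the numbers

$$\mu=\frac{\bar\gamma}{2(1-\bar\gamma)},\quad \lambda=-\frac{a(1+\mu)z}{\sqrt{\bar\rho'}},\quad \tau=\frac{\bar\beta^2}2-(1+\mu)z,\quad \tilde\mu=\frac{\bar\gamma-\tau/\bar\rho}{1-\bar\gamma},$$

$$g_0=\tau-\frac{\bar\beta^2}4-\lambda^2,\qquad \tilde g_0=\tau\Big(1-\frac\tau{\bar\rho}\Big).$$

For small $\eta$, both $g_0$ and $\tilde g_0$ are at least $c$. Define the regular sequences

$$\theta=(\gamma-\mu(1-\gamma))^2\rho+\lambda^2+g_0-(\gamma-\tilde\mu(1-\gamma))^2\rho-\tilde g_0,$$

$$g=g_0+\theta^2/\tilde g_0,\qquad \tilde g=\tilde g_0+\theta+\theta^2/\tilde g_0 .$$

They are functions of $H$, and satisfy $\bar\theta=0$, $g\ge g_0$ and $\tilde g\ge3\tilde g_0/4$. With fresh standard $G_1,G_2$, let

$$V=T+\mu(T-Y)+\lambda N'+\sqrt g\,G_1,\qquad \tilde V=T+\tilde\mu(T-Y)+\sqrt{\tilde g}\,G_2 .$$

Given $H$, both are Gaussian with mean $B$. By the choice of $\theta$, they have the same diagonal covariance. Since $M$ is a function of $H$,

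$$h(V|M)=h(\tilde V|M). \tag{16}$$

In the reference system these variables satisfy the Markov chains

$$U-V-(S,Y'),\qquad (U,H)-\tilde V-Y. \tag{17}$$

To verify the first, put $w=\operatorname{Var}(B|U)$. Given $U$, the variables $V$, $\hat T$ and $Y'/a$ all have mean $\mathrm E[B|U]$. Moreover,

$$\begin{aligned}\operatorname{Var}(V|U)&=w+\tau,\\ \operatorname{Cov}(\hat T,V|U)&=w+\bar\beta^2/2-(1+\mu)z=w+\tau,\\ \operatorname{Cov}(Y',V|U)&=a(w+\bar\beta^2/2)+\lambda\sqrt{\bar\rho'}=a(w+\tau).\end{aligned}$$

Hence $(\hat T-V,\,Y'-aV)$ is independent of $(U,V)$. The first chain follows because $S$ is a linear function of $(\hat T,Y')$. For the second, $\operatorname{Var}(\tilde V-B)=\operatorname{Cov}(\tilde V-B,Y-B)=\tau$, so $Y-\tilde V$ is independent of $(U,H,\tilde V)$.

*4) An entropy inequality.* Return to the code. Fixing $(M,M')$ fixes both action sequences, and

$$S=\frac{a\,\mathrm E[X|F,Y']+qA'Y'}{1+qA'} .$$

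For fixed $(M,M',Y')$, the posterior law of $X$ belongs to an exponential family with natural parameter $AY$. Its base measure has a density, because $X$ is a nondegenerate Gaussian given $H$. The posterior mean is thus the gradient of a smooth strictly convex function, evaluated at $AY$, whose Hessian is $\operatorname{Cov}(X|F,Y')$.

On the set of values of $Y$ that produce the given $M'$, the map $Y\mapsto S$ is therefore the restriction of a smooth injection. Its expected log-Jacobian per symbol is

$$\begin{aligned}J&=\Big\langle\ln\frac{aA}{1+qA'}\Big\rangle+\frac1n\mathrm E[\ln\det\operatorname{Cov}(X|F,Y')]\\&\ge\Big\langle\ln\frac{aA}{1+qA'}\Big\rangle+2h(X|F,Y')-\ln2\pi e,\end{aligned} \tag{18}$$

where the inequality is the Gaussian maximum entropy bound. By (18) and Jensen's inequality, $J$ is finite. The entropies below are then finite as well, since second moments are finite, the added Gaussian noises are nondegenerate, and the messages take finitely many values. We have

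$$\begin{aligned}h(S,Y'|M')&=h(V|M')+h(S,Y'|V,M')-h(V|S,Y',M')\\&\overset{(a)}\ge h(V|M')+h(Y,Y'|V,M,M')+J-h(V|S,Y')\\&\overset{(b)}\ge\tfrac12\ln b_k+h(V)+h(Y,Y'|V,M)+J-h(V|S,Y').\end{aligned}$$

Here (a) uses that conditioning reduces entropy, followed by the change of variables. Step (b) uses $I(V;M')+I(Y,Y';M'|V,M)\le R_k\ln2$. Next,

$$\begin{aligned}h(Y,Y'|V,M)&=h(V,Y'|F)+h(Y|M)-h(V|M)\\&\overset{(c)}=h(V,Y'|F)+h(Y|\tilde V,M)-h(\tilde V|F)\\&\overset{(d)}\ge h(V,Y'|F)+h(Y|\tilde V,H)-h(\tilde V|F),\end{aligned}$$

where (c) follows from (16), and (d) holds because $M$ is a function of $H$. Subtracting $h(Y'|M')\le h(Y')$ gives

$$h(S|M',Y')\ge\tfrac12\ln b_k+\Psi, \tag{19}$$

$$\Psi=h(V)+h(V,Y'|F)+h(Y|\tilde V,H)+J-h(\tilde V|F)-h(Y')-h(V|S,Y').$$

Run the same calculation in the reference system, with $M'$ constant and without the rate term. By (17), every step is an equality. The reference value of $\Psi$ is therefore

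$$\bar h(S|Y')=\tfrac12\ln2\pi e(\sigma^2-\psi). \tag{20}$$

The inequality in (18) is also an equality in that system.

*5) Comparison with the reference system.* We show that each of the seven terms of $\Psi$, with its sign, is at least its reference value minus $O(\varepsilon)$.

First, each of $T,Y,T',Y',V$ is a fixed multiple of $B$ plus regular multiples of $N,N',G_1$. These terms are mutually orthogonal, and $\|B\|^2=a^2(1-\langle\pi_{k-1}\rangle)$. By Lemma 7(i), the Gram matrix of these five sequences is within $O(\varepsilon)$ of its reference value. Also $\|T-\hat T\|^2=z+O(\varepsilon)$. These facts and Lemma 7(i) supply the Gram matrix condition in each use of Lemma 10(ii) below.

- *The term $h(V)$.* Apply Lemma 10(ii) with $\mathcal G=H$, $F_0$ constant and $L=aT_{k-1}^\circ$. Lemma 7(ii) bounds the difference of the means.

- *The term $h(V,Y'|F)$.* After subtracting functions of $F$, the pair becomes
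$$\big((1+\mu)(T-\hat T)+\lambda N'+\sqrt g\,G_1,\ \ \tilde Y\big).$$
Apply Lemma 10(ii) with $\mathcal G=(H_k,G)$, $F_0=F$ and $L=(1+\mu,\,a)\sqrt z\,G$. The conditional covariance matrices have regular entries and determinant $g_i\rho_i'\ge c$.

- *The term $h(Y|\tilde V,H)$.* The pair $(Y,\tilde V)$ is Gaussian given $H$. The term is the average of the regular sequence
$$\tfrac12\ln\frac{2\pi e\,\rho\,\tilde g}{(\gamma-\tilde\mu(1-\gamma))^2\rho+\tilde g},$$
so Lemma 7(i) applies.

- *The term $J$.* Lemma 7(i) handles the first term in (18). For the second, write $h(X|F,Y')=h(X-\hat T,\tilde Y|F)-h(\tilde Y|F)$. Bound the joint entropy by Lemma 10(ii), with $\mathcal G=(H_k,G)$, $F_0=F$ and $L=(1,a)\sqrt z\,G$. Here the conditional covariance matrices have regular entries and determinant $\pi_i(q+1/A_i')\ge c$. Finally, $h(\tilde Y|F)\le\frac12\ln2\pi e\|\tilde Y\|^2$, and $\|\tilde Y\|^2=a^2z+\bar\rho'+O(\varepsilon)$.

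- *The terms $h(\tilde V|F)$ and $h(Y')$.* Use the maximum entropy bound, together with
$$\operatorname{mmse}(\tilde V|F)=(1+\tilde\mu)^2z+\tilde g_0+O(\varepsilon),\qquad \|Y'\|^2=1+1/\bar A'+O(\varepsilon).$$

- *The term $h(V|S,Y')$.* By orthogonality,
$$\langle S,Y'\rangle=\langle T',Y'\rangle,\qquad \|S\|^2=\|T'\|^2-\|e'\|^2,$$
$$\langle V,S\rangle=\langle V,T'\rangle-\big\langle(1+\mu)(T-\hat T)+\lambda N',\,e'\big\rangle .$$
By (15), the Gram matrix of $(V,S,Y')$ is within $O(\varepsilon)$ of its reference value. Estimate $V$ linearly from $(S,Y')$ using the reference regression coefficients, which are bounded by (12). The reference residual variance is at least $g_0$. The maximum entropy bound then gives $h(V|S,Y')\le\bar h(V|S,Y')+O(\varepsilon)$.

Combining these estimates with (19) and (20) yields

$$\frac{e^{2h(S|M',Y')}}{2\pi e}\ge b_k(\sigma^2-\psi)-O(b_k\varepsilon).$$

Substituting this and (14) into (11) gives

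$$z'\ge(1-b_k)\psi+b_k\sigma^2-O\big((\sqrt z+b_k)\varepsilon\big),$$

which is (9). ∎
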